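\documentclass[aps,pre,onecolumn,showkeys,amsmath,amssymb]{revtex4}
\usepackage{dsfont,amsthm}
\newcommand{\e}{\mathrm{e}}
\newcommand{\PP}{\mathds{P}}
\newcommand{\EE}{\mathds{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Weighted Kolmogorov-Smirnov test:\\ The law at every threshold for multivariate and dependent samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Tests of fit that give the tails their full weight are often needed for multivariate or serially dependent data.
For two broad classes of such data we determine the null law of the variance-weighted Kolmogorov-Smirnov statistic over the quantiles $[a,1-a]$, at every threshold and with vanishing relative error, as $a\to0$ with the sample size.
The logarithm of this law is a polynomial in $\ln(1/a)$.
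It has degree $d$ and a universal leading coefficient if the $d$ components have a smooth positive copula density, and degree one if the tails are dependent.
The proof rests on a general theorem: a Gaussian field with exponentially decaying correlations, in any dimension, keeps a short range when it is confined between two hard walls, however close.
No Markov property, stationarity or spectral condition is required.
\end{abstract}

\keywords{Goodness-of-fit tests, Multivariate Kolmogorov-Smirnov, Survival probability, Gaussian field in a cage}

\maketitle

\section{Introduction and motivation}

A goodness-of-fit (GoF) test compares the empirical cumulative distribution function (cdf) of a sample with a postulated one.
The Kolmogorov-Smirnov (KS) distance between the two is dominated by the center of the distribution.
The usual remedy, due to Anderson and Darling \cite{AD}, is to divide the discrepancy by its standard deviation.
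For independent scalar observations the resulting statistic has a Gumbel limit \cite{EJ}, which only describes thresholds that diverge with the sample size $N$.

Chicheportiche and Bouchaud \cite{CB} obtained the whole law in the Gaussian limit.
The weighted Brownian bridge is an Ornstein-Uhlenbeck particle, and passing the test at threshold $k$ means surviving between walls at $\pm k$, as in the problem of the expanding cage \cite{cage}.
On the quantiles $[a,1-a]$, the ground state of a Schr\"odinger operator gives the probability
\begin{equation}\label{eq:CB}
  \widetilde A(k)\,a^{\theta_0(k)}\,[1+o(1)],\qquad a\to0 .
\end{equation}
These authors closed by asking what becomes of this law for multivariate distributions, and for the dependent observations of Ref.~\cite{CBdep}.

Either change removes the Markov particle, and the Schr\"odinger equation with it.
The results available without them are of two kinds.
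Some concern high thresholds only, like the tail estimates for the multivariate KS statistic \cite{tails} and the extreme value theory of Gaussian fields \cite{Piterbarg}.
Others keep the threshold fixed but give only the leading order of the logarithm of the survival probability.
This is the case for stationary \cite{FFM} and self-similar \cite{KL} Gaussian processes, and for sheets below a single wall \cite{sheets}.
Such information leaves a possibly diverging factor undetermined, so it does not specify the law of a test.

Here we find the counterpart of Eq.~(\ref{eq:CB}), prefactor included, for mixing samples in $\mathbb R^d$.
It is $\exp[-\mathcal P_k(\ln(1/a))]$ with $\mathcal P_k$ a polynomial, whose degree is $d$ or $1$ according to the dependence of the tails (Theorem~\ref{thm:main}).
The result is uniform in $k$ and holds for the actual statistic, down to $a=(\ln N)^C/N$.
The role of the energy gap is played by a locality theorem for general Gaussian fields between hard walls (Theorem~\ref{thm:loc}).

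\section{The multivariate empirical distribution and its fluctuations}

Let $(X_n)_{n\in\mathbb Z}$ be a strictly stationary sequence in $\mathbb R^d$ whose cdf $F$ has continuous margins.
After transforming each coordinate we may take these margins uniform on $[0,1]$.
With $\sigma_x^2=F(x)[1-F(x)]$, the statistic is
\[
  K_N(a)=\sup_{a\le F(x)\le1-a}\Big|\frac1{\sqrt N}\sum_{n=1}^Nf_x(X_n)\Big|,
  \qquad f_x(w)=\frac{\mathds 1_{\{w\le x\}}-F(x)}{\sigma_x}.
\]
We assume a short memory: for some $B\ge1$, all $j\ge1$ and all square-integrable $f,f'$,
\begin{equation}\label{eq:mix}
  \beta(j)\le B\e^{-j/B},\qquad |\mathrm{Corr}(f(X_0),f'(X_j))|\le B\e^{-j/B}.
\end{equation}
Here $\beta(j)$ is the total variation distance between the joint law of $(X_n)_{n\le0}$ and $(X_n)_{n\ge j}$ and the product of their laws.
The large-sample fluctuations form the centered Gaussian field $Z$ with
\[
  \Cov(Z(x),Z(x'))=\sum_{j\in\mathbb Z}r_j(x,x'),\qquad r_j(x,x')=\EE[f_x(X_0)f_{x'}(X_j)].
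\]
The \emph{tail set} $A_x$ is the orthant $[0,x]$ if $F(x)\le\frac12$ (lower side) and its complement otherwise (upper side).
The \emph{depth} of $x$ is $t=-\ln\PP[X_0\in A_x]$, and $t'$ will be that of $x'$.
The letters $C$ and $\kappa$ stand for large and small positive constants that may change from line to line.

\subsection*{Two regimes for the tails}

In both regimes $\alpha\in(0,\frac12]$ is fixed.

\emph{Regime I (independent tails).}
Here $d\ge2$, the density $g$ of $X_0$ is $\alpha$-H\"older on $[0,1]^d$ with $1/B\le g\le B$, and
\[
  \PP[X_0\in A_x,\ X_j\in A_{x'}]\le B\e^{-(\frac12+\alpha)(t+t')}\qquad(j\ne0).
\]
Examples are independent draws from the product, Frank or Plackett copulas, and vectors of independent Gaussian ARMA series.

\emph{Regime II (dependent tails).}
Here $F(x)\ge\min_ix_i/B$, which is automatic for $d=1$, and the tails scale at a power rate in the following sense.
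Put $A^-(v)=\{w:w\le v\}$ and $A^+(v)=\{w:w_i>1-v_i\text{ for some }i\}$.
Call $v\in[0,\infty)^d$ admissible for the sign $-$ if $\min v_i\le1$, and for the sign $+$ if $\max v_i\le1$.
We require that, as $u\to0$,
\begin{equation}\label{eq:T}
  u^{-1}\,\PP[X_0\in A^{\epsilon}(uv),\ X_j\in A^{\epsilon'}(uv')]=\lambda_j^{\epsilon\epsilon'}(v,v')+O(u^\alpha),
\end{equation}
uniformly in $j\ge0$, in the signs, and in admissible $v,v'$.
Examples are independent draws from a Clayton copula with positive parameter, scalar Gaussian ARMA series, and moving maxima, whose extremes come in clusters.

In Regime I, Eq.~(\ref{eq:T}) also holds when both signs are $+$, with $\lambda_0=\sum_i\min(v_i,v_i')$ and $\lambda_j=0$ for $j\ge1$.

\subsection*{Division into cells}

We call a centered Gaussian field $Z$ \emph{short ranged} if its index set is divided into cells $T_c$, $c\in\mathbb Z^p$, possibly empty, such that for some $B\ge1$:
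\begin{itemize}
\item[(E)] for $0<\varepsilon\le1$, each cell is covered by $(B/\varepsilon)^B$ balls of radius $\varepsilon$ for the distance $\|Z(x)-Z(x')\|_{L^2}$;
\item[(D)] $|\Cov(Z(x),Z(x'))|\le B\e^{-|c-c'|/B}$ for $x\in T_c$ and $x'\in T_{c'}$, where $|\cdot|$ is the maximum norm.
\end{itemize}
Let us check that our field is short ranged, with $p=d$ in Regime I and $p=1$ in Regime II.

In Regime II we put $x$ in the cell $c=\lceil t\rceil$.
In either regime $|r_j|\le C\min(\e^{-|j|/B},\e^{-|t-t'|/2})$, and in Regime II this gives (D).

In Regime I, write $F(x)=x_1\cdots x_d\,\bar g(x)$, where the average $\bar g(x)$ of $g$ over $[0,x]$ is H\"older and lies in $[1/B,B]$.
We use the coordinates
\[
  s_i=\ln\frac{F(x_1,\dots,x_{i-1},1,1,\dots,1)}{F(x_1,\dots,x_{i-1},x_i,1,\dots,1)},\qquad \sum_is_i=-\ln F(x).
\]
Each $s_i+\ln x_i$ is a bounded H\"older function of $x$.
Since $\partial\ln F/\partial\ln x_i\in[B^{-2},B^2]$, the triangular map $(-\ln x_i)_i\mapsto s$ is a bi-Lipschitz bijection of $[0,\infty)^d$.
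We take $c=(\lfloor s_i\rfloor)_i$ on the lower side and $c=(-\lceil t\rceil,0,\dots,0)$ on the upper side, so that $|c|\le t+1$.
The lags $j\ne0$ contribute $O(\e^{-\alpha(t+t')/2})$ to the covariance.
For two lower points,
\begin{equation}\label{eq:r0}
  r_0=\frac{\bar g(x\wedge x')}{\sqrt{\bar g(x)\bar g(x')}}\prod_i\sqrt{\frac{\min(x_i,x_i')}{\max(x_i,x_i')}}\;\big[1+O(\e^{-t}+\e^{-t'})\big]+O(\e^{-(t+t')/2}).
\end{equation}
For two upper points $|r_0|\le C\e^{-|t-t'|/2}$.
For points on opposite sides, comparison with the Lebesgue measure gives $|r_0|\le C\e^{-(t+t')/2}$.
This proves (D).

As for (E), all the tail sets of a cell of depth about $t$ lie in one set of probability at most $C\e^{-t}$.
Indeed, upper sets lie in $\{\max w_i>1-\e^{-t}\}$, lower sets of Regime II lie in $\{\min w_i\le B\e^{-t}\}$, and lower sets of Regime I have $x_i\asymp\e^{-c_i}$.
Cut this set into $m$ slabs of equal probability in each direction, and group the points of the cell according to their side and to the slabs containing their coordinates.
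There are at most $2m^d$ classes.
Within a class, the orthants coincide outside a set of probability at most $C\sigma_x^2/m$, and $\sigma_x$ varies by a factor $1+O(1/m)$.
By Eq.~(\ref{eq:mix}), a class has diameter $O(m^{-1/2})$ for the $L^2$ distance of $Z$, which proves (E).

\subsection*{Scale invariance deep in the tails}

Two approximate symmetries will be needed. In both, $h\in[0,1]$, and $R$ and $L$ are large.

(S1) In Regime I, on $\{s_i\ge R\}$, adding $h$ to $s_i$ changes the covariance by $O(\e^{-R/C})$.
Where all the $s_i$ exceed $R$, the covariance is within $O(\e^{-R/C})$ of that of the Ornstein-Uhlenbeck sheet $Y$,
\begin{equation}\label{eq:OU}
  \Cov(Y(s),Y(s'))=\exp\Big(-\frac12\sum_i|s_i-s_i'|\Big).
\end{equation}
Indeed, multiplying $x_i$ by $\e^{-h}$ adds $h$ to $s_i$ and leaves the other coordinates of $s$ fixed, up to $O(\e^{-\alpha R})$.
Both claims then follow from Eq.~(\ref{eq:r0}), the H\"older continuity of $\bar g$ and the bi-Lipschitz property.

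(S2) Label a tail set $A^\pm(v)$ by its sign, the ray through $v$, and its depth.
In Regime II, and on the upper side in Regime I, adding $h$ to depths that lie within $3\sqrt L$ of $L$ changes the covariance by $O(\e^{-L/C})$.

To see this, take $u=B\e^{-L+3\sqrt L}$, so that each set concerned is $A^\pm(uv)$ with $v$ admissible.
By Eq.~(\ref{eq:T}) with $j=0$, the set $A^\pm(u\e^{-h}v)$ has probability $\e^{-t-h}+O(u^{1+\alpha})$.
Sets on a ray are nested, so it differs from the set of depth $t+h$ by a probability $O(u^{1+\alpha})$.
By Eq.~(\ref{eq:T}) again, the shift multiplies all joint probabilities by $\e^{-h}$, up to $O(u^{1+\alpha})$.
Each $r_j$ thus changes by $O(u^{1+\alpha}\e^L)$.
We sum this over $|j|\le L$ and bound the other lags by Eq.~(\ref{eq:mix}).

\section{A Gaussian field in a cage: Law of the supremum}

Let now $Z$ be any short ranged field, in a version that is continuous on each cell.
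The free energy of a set $D$ of indices is
\[
  \Phi_k(D)=-\ln\PP\big[\,|Z(x)|\le k\ \ \forall x\in D\,\big],
\]
and $\Phi(U|D)=\Phi(D\cup U)-\Phi(D)$ is the cost of extending the cage to $U$.
We fix $k_0>0$. All estimates are uniform in $k\ge k_0$, and $k$ is often omitted.

We use four classical facts \cite{Bogachev}: Dudley's entropy bound, Borell's concentration inequality, the log-concavity of Gaussian measures, and Anderson's inequality.
The last says that shifting a centered Gaussian vector, or enlarging its covariance, cannot increase the probability of a symmetric convex set.
We also use two further results.
\begin{itemize}
\item Royen \cite{Royen}: closed symmetric convex sets are positively correlated under a centered Gaussian measure. In particular $0\le\Phi(U|D)\le\Phi(U)$.
\item Brascamp and Lieb \cite{BL}: a Gaussian law of covariance $\sigma^2I$, conditioned on a convex set, satisfies $\Var\phi\le\sigma^2\,\EE|\nabla\phi|^2$.
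\end{itemize}

\begin{lemma}\label{lem:stab}
Let $D$ meet at most $n$ cells.
\begin{itemize}
\item[(a)] $\Phi_k(D)\le Cn$, and $\Phi_{k(1-u)}(D)-\Phi_{k(1+u)}(D)\le Cnu$ for $0\le u\le\frac12$.
\item[(b)] If $D_0\subset D$ is $\varepsilon$-dense in $D$ within each cell, then $0\le\Phi(D)-\Phi(D_0)\le Cn\sqrt\varepsilon$.
\item[(c)] Let $Z'$ be a centered Gaussian field on $D$, with free energy $\Phi'$, whose covariance is uniformly within $\varepsilon$ of that of $Z$. If $D$ has $m\le1/(C\varepsilon)$ points, then $|\Phi(D)-\Phi'(D)|\le Cm(m\varepsilon)^{1/4}$.
\item[(d)] If instead $D$ is arbitrary and $Z'$ is also short ranged, with at most $n$ cells of its own, then $|\Phi(D)-\Phi'(D)|\le Cn^2\varepsilon^\kappa$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $O_c$ be the event that $|Z(x)-Z(x')|\le\sqrt\varepsilon$ for all pairs of $T_c$ at distance at most $\varepsilon$.
By (E) and the bounds of Dudley and Borell, for small $\varepsilon$,
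\begin{equation}\label{eq:osc}
  \PP[O_c]\ge1-\e^{-1/(8\varepsilon)}.
\end{equation}
Royen's inequality, applied to the $O_c$ and to the constraints at the points of a fixed fine net, gives $\Phi_{k_0/4}(D)\le Cn$.
By log-concavity $\Phi_k$ is convex in $k$, so its slope beyond $k/2$ is at most $4\Phi_{k/4}/k$ in absolute value.
This proves (a).
Likewise $\Phi_k(D)\le\Phi_{k-\sqrt\varepsilon}(D_0)-\sum_c\ln\PP[O_c]$, which gives (b).

For (c), put $u=(m\varepsilon)^{1/4}$.
Adding independent noise of variance $u^4$ at each point makes either covariance matrix dominate the other.
Anderson's inequality then yields $\Phi_{k(1+u)}-Cmu\le\Phi_k'\le\Phi_{k(1-u)}+Cmu$, and (a) applies.
For (d), apply (b) and (c) to the union of $\varepsilon^{1/(10B)}$-nets for the two fields. If this union is too large for (c), the claim follows from (a).
\end{proof}

The central result of this section is that distant parts of the cage do not feel each other, whatever lies between them.

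\begin{theorem}[Locality]\label{thm:loc}
Let $Z$ be short ranged and $R\ge1$. Let $D\cup U\cup U'$ meet at most $R^{3p}$ cells, and let the cells meeting $U$ be at distance at least $R$ from those meeting $U'$. Then
\[
  \big|\Phi(U|D\cup U')-\Phi(U|D)\big|\le C\e^{-R^\kappa},
\]
where $C$ and $\kappa$ depend only on $B$, $p$ and $k_0$.
\end{theorem}

Decay of correlations between two walls is classical for the lattice free field \cite{BEF}, whose energy is local and ferromagnetic.
Here the covariance may change sign and need not have an inverse, let alone a local one.
We borrow from spin systems the principle that a dynamics with a gap and a finite speed forces spatial decay \cite{Martinelli}.
The dynamics is the proximal sampler of Ref.~\cite{LST}, whose gap is known \cite{gap}.
The need to control nearly saturated constraints is familiar from random surfaces \cite{MP}.
Our contributions are
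(i) a proof that contacts with the walls do not percolate, for any $k$, and
(ii) the deduction that this dynamics has a finite speed.

\subsection*{Reduction to a finite range}

By telescoping, we may assume that $U$ and $U'$ each lie in one cell.
Dividing $Z$ by $k$, we may assume $k=1$.
We may also take $R$ large.
Let $\ell$ be the integer part of a small power of $R$, to be fixed at the end.
The number $n$ of cells is then at most a power of $\ell$.
\emph{The exponents in the bounds $\ell^C$ below depend neither on this power nor on $n$.}

Replace $D$, $U$ and $U'$ by nets of mesh $\e^{-\ell/(20B^2)}$, which have at most $C\e^{\ell/(20B)}$ points per cell.
In the covariance matrix, erase the entries between cells at distance more than $\ell$, and add $\e^{-0.9\ell/B}$ to the diagonal.
This amount exceeds the absolute row sums of the erased entries, so the matrix stays positive.
By Lemma~\ref{lem:stab}(b,c), each free energy changes by $O(\e^{-\ell/C})$.

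We are left with variables $z_x(\xi)=\langle v_x,\xi\rangle$, at most $\e^\ell$ per cell, where $\xi$ has the standard Gaussian law $\gamma$ on a Euclidean space.
The vectors satisfy $|v_x|\le C$, and they are orthogonal when their cells are more than $\ell$ apart.
Put
\[
  \|\xi\|_D=\max_{x\in D}|z_x(\xi)|,\qquad \mathcal C=\{\|\xi\|_D\le1\},\qquad \mu=\gamma(\,\cdot\,|\,\mathcal C).
\]
Let $f$ and $f'$ be the indicators of survival on $U$ and $U'$.
Royen's inequality gives $\mu(f),\mu(f')\ge1/C$.
It therefore suffices to prove
\begin{equation}\label{eq:goal}
  |\mu(ff')-\mu(f)\mu(f')|\le C\e^{-\ell/C}.
\end{equation}

\subsection*{Contacts with the walls do not percolate}

Given $\eta\le\frac18$, call the cell $c$ \emph{tight} if $|z_x|\ge1-\eta$ for some $x\in D\cap T_c$.

\begin{lemma}\label{lem:contact}
There are a constant $C_1\ge1$ and an event $\mathcal K$ with $\mu(\mathcal K)\ge1-\e^{-\ell}$ such that, for every set $\Gamma$ of $\ell$ cells at mutual distances at least $\ell^{C_1}$,
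\[
  \mu(\mathcal K\cap\{\text{all cells of $\Gamma$ are tight}\})\le(\ell^{C_1}\eta)^\ell .
\]
\end{lemma}

\begin{proof}
We construct for each $c\in\Gamma$ a linear map that dilates the field near $c$ and hardly changes the Gaussian measure.

\emph{Local interpolation.}
Choose $D_0\subset D$ that is $\ell^{-2}$-dense in each cell, with at most $\ell^C$ points per cell.
Let $V\xi=(z_x)_{x\in D_0}$.
The matrix $VV^{\mathsf T}$ has range $\ell$, so its norm is at most some $\Lambda=\ell^C$.
With $m=\lceil\Lambda\ell^4\rceil$, set
\[
  G=\frac1\Lambda\sum_{j=0}^{m-1}\Big(I-\frac{VV^{\mathsf T}}\Lambda\Big)^j,
  \qquad\text{so that}\qquad
  I-V^{\mathsf T}GV=\Big(I-\frac{V^{\mathsf T}V}\Lambda\Big)^m .
\]
For $x\in D$, define
\[
  \hat z_x=\langle v_x,V^{\mathsf T}GV\xi\rangle=\sum_{x'\in D_0}W_{xx'}z_{x'},\qquad W_{xx'}=(GVv_x)_{x'} .
\]
The vector $v_x$ is within $\ell^{-2}$ of a column of $V^{\mathsf T}$, and $\lambda(1-\lambda/\Lambda)^{2m}\le\Lambda/m$ on $[0,\Lambda]$.
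Hence $z_x-\hat z_x$ has standard deviation at most $2\ell^{-2}$ under $\gamma$.
We take
\[
  \mathcal K=\{|z_x-\hat z_x|\le1/\ell\ \ \forall x\in D\}.
\]
Royen's inequality and a union bound give $\mu(\mathcal K)\ge\gamma(\mathcal K)\ge1-\e^{-\ell}$.
The matrices $G$ and $W$ have range at most $m\ell$.
We fix $w=\ell^C\ge m\ell$ that also bounds their absolute row sums.

\emph{Local dilations.}
For $x\in T_{c'}$, let $\chi_c(x)=\e^{-|c'-c|/w^3}$.
View $\chi_c$ as a diagonal matrix on $D_0$, and put $M_c=V^{\mathsf T}G\chi_cV$.
Then $z_x(M_c\xi)=\sum_{x'}W_{xx'}\chi_c(x')z_{x'}(\xi)$.
Since $\chi_c$ varies by a relative amount at most $2w^{-2}$ over the range of $W$,
\begin{equation}\label{eq:dil}
  \|M_c\xi\|_D\le w\|\xi\|_D,\qquad
  \big|z_x(M_c\xi)-\chi_c(x)\hat z_x(\xi)\big|\le\frac2w\,\chi_c(x)\,\|\xi\|_D .
\end{equation}
The trace of $\chi_c$ is at most $\ell^C$.
Bounds of the same form follow for the trace norm of $M_c$ and, when $\xi\in\mathcal C$, for $|\langle\xi,M_c\xi\rangle|=|\langle GV\xi,\chi_cV\xi\rangle|$.

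For $\tau\in[0,\tau_0]^\Gamma$, let $S_\tau=I+\sum_{c\in\Gamma}\tau_cM_c$.
By the preceding bounds we can choose $\tau_0=\ell^{-C}\le w^{-5}$ such that $S_\tau$ is invertible and
\begin{equation}\label{eq:jac}
  |\det S_\tau|\;\e^{-(|S_\tau\xi|^2-|\xi|^2)/2}\le2\qquad\text{for }\xi\in\mathcal C .
\end{equation}

\emph{Few dilations make all of $\Gamma$ tight.}
Let $\mathcal B\subset\mathcal C\cap\mathcal K$ be the event of the lemma, take $\ell^{C_1}\ge w^3\ell$, and suppose that $S_\tau\xi\in\mathcal B$.
The first bound in Eq.~(\ref{eq:dil}) gives $\|\xi\|_D\le2$ and $\|S_\tau\xi-\xi\|_D\le2w^{-3}$.
Therefore $|z_x(\xi)-\hat z_x(\xi)|\le2/\ell$ on $D$.
The second bound now gives, for every $\tau'$ and $x\in D$,
\begin{equation}\label{eq:affine}
  z_x(S_{\tau'}\xi)=z_x(\xi)+\sum_{c\in\Gamma}\tau'_c\,\chi_c(x)\,[z_x(\xi)+e_{c,x}],
\end{equation}
where $|e_{c,x}|\le\frac14$ and $e_{c,x}$ does not depend on $\tau'$.
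A value $|z_x(\xi)|>1$ could only be pushed further out by $S_\tau$, so $\xi\in\mathcal C$.

Suppose that also $S_{\tau'}\xi\in\mathcal B$, and let $u=\max_c|\tau'_c-\tau_c|$.
By symmetry, assume $u=\tau_c'-\tau_c$ for some $c$.
Pick $x\in D\cap T_c$ with $|z_x(S_\tau\xi)|\ge1-\eta$.
Then $z_x(\xi)$ has the same sign and modulus at least $\frac34$.
Moreover $\chi_c(x)=1$, while the other $\chi_{c'}(x)$ add up to at most $\ell\e^{-\ell}$.
Equation~(\ref{eq:affine}) yields
\[
  1\ge|z_x(S_{\tau'}\xi)|\ge1-\eta+\tfrac12u-2\ell\e^{-\ell}u ,
\]
so $u\le4\eta$.

The set $\{\tau:S_\tau\xi\in\mathcal B\}$ is thus empty for $\xi\notin\mathcal C$, and has volume at most $(4\eta)^\ell$ otherwise.
By Eq.~(\ref{eq:jac}) and a change of variables, $\gamma(\mathcal B)\le2\gamma(S_\tau^{-1}\mathcal B)$.
Averaging over $\tau$ gives $\gamma(\mathcal B)\le2(4\eta/\tau_0)^\ell\gamma(\mathcal C)$, which is the claim for $C_1$ large.
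\end{proof}

Link two cells when their distance is at most $\ell$, and set $\varrho=2\ell^{C_1+1}$.
A connected cluster of tight cells with diameter larger than $\varrho$ contains cells $c_0,\dots,c_{\ell-1}$ with $|c_j-c_0|-2j\ell^{C_1}\in[0,\ell]$.
They form a set $\Gamma$ as in the lemma, and there are at most $n(2\varrho+1)^{p\ell}$ such sets.
We choose $\eta=\e^{-2}\ell^{-C_1}(2\varrho+1)^{-p}$ and obtain
\begin{equation}\label{eq:perc}
  \mu(\text{some cluster of tight cells has diameter}>\varrho)\le2\e^{-\ell}.
\end{equation}

\subsection*{A dynamics with a gap and a finite speed}

Let $\delta=(\eta/\ell)^2$.
Draw $\xi$ from $\mu$ and observe $\zeta=\xi+\sqrt\delta\,\xi'$, with $\xi'$ independent and of law $\gamma$.
Given $\zeta$, the law of $\xi$ is $\gamma_\zeta(\,\cdot\,|\,\mathcal C)$, where $\gamma_\zeta$ is Gaussian with mean $\zeta/(1+\delta)$ and covariance $\frac{\delta}{1+\delta}I$.
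Resampling $\xi$ from this law defines the operator
\[
  \mathsf Pf=\EE\big[\,\EE[f|\zeta]\,\big|\,\xi\,\big],
\]
which preserves means and is a contraction of $L^1(\mu)$.

\emph{The gap.}
We recall the short argument.
The function $\psi(\zeta)=\EE[f|\zeta]$ has gradient $\Cov(f,\xi|\zeta)/\delta$.
The Brascamp-Lieb inequality for the conditional law therefore gives $|\nabla\psi|^2\le\Var(f|\zeta)/[\delta(1+\delta)]$.
The same inequality for the pair $(\xi,\xi')$ gives $\Var\psi\le(1+\delta)\EE|\nabla\psi|^2$.
Hence $\delta\Var\psi\le\Var f-\Var\psi$, and
\begin{equation}\label{eq:gap}
  \Var(\mathsf Pf)\le\frac{\Var f}{1+\delta}.
\end{equation}

\emph{Most walls can be removed during one step.}
Write $y_x=z_x(\zeta)$, and call $c$ \emph{active} if $|y_x|>1-\eta/2$ for some $x\in D\cap T_c$.
Except with probability $\e^{-\ell}$, we have $|y_x-z_x(\xi)|\le\eta/4$ on $D$.
Active cells are then tight, so Eq.~(\ref{eq:perc}) holds for active clusters with $3\e^{-\ell}$ on the right.

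Fix $\zeta$, and let $\nu_\zeta$ be $\gamma_\zeta$ conditioned on the constraints of the active cells only.
Let $H(\xi)$ be the maximum of $|z_x(\xi)|$ over the points of $D$ in inactive cells.
The true conditional law of $\xi$ is $\nu_\zeta(\,\cdot\,|\,H\le1)$.
Let $\pi(\zeta)$ be the probability that it gives to $\{H>1-\eta/4\}$. By the previous paragraph, $\EE\pi\le\e^{-\ell}$.
Apply the Brascamp-Lieb inequality under $\nu_\zeta$ to the function of $H$ that equals $1$ below $1-\eta/4$, equals $0$ above $1$, and is linear in between.
As $H$ is $C$-Lipschitz,
\[
  \nu_\zeta(H\le1-\tfrac\eta4)\;\nu_\zeta(H>1)\le\frac{C\delta}{\eta^2}\;\nu_\zeta(1-\tfrac\eta4<H\le1).
\]
Since $C\delta/\eta^2\le1$, division by $\nu_\zeta(H\le1)$ gives $(1-\pi)\,\nu_\zeta(H>1)\le\pi$, whence $\nu_\zeta(H>1)\le2\pi$.
The expected total variation distance between $\nu_\zeta$ and the true conditional law is therefore at most $2\e^{-\ell}$.

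\emph{The speed.}
Let $f$ and $f'$ be any functions bounded by $1$ that depend on the $z_x$ in sets of cells $S$ and $S'$, at distance more than $5\varrho$.
Let $\widehat S$ consist of $S$ and of the active clusters that come within $\ell$ of it.
Under $\gamma_\zeta$, the $z_x$ have means $y_x/(1+\delta)$ and a covariance of range $\ell$.
Those in $\widehat S$ are thus independent of those in the other active cells, and $\nu_\zeta(f)$ is determined by $\widehat S$ and the $y_x$ in it.

Put $\psi=\nu_\zeta(f)$ if $\widehat S$ lies within $\varrho+\ell$ of $S$, and $\psi=0$ otherwise.
Then $\psi$ is a function of the $y_x$ within $2\varrho$ of $S$.
Define $\psi'$ from $f'$ in the same way.
When all active clusters have diameter at most $\varrho$, the same independence gives $\nu_\zeta(ff')=\psi\psi'$.
Given $\xi$, the $y_x$ have means $z_x(\xi)$ and a covariance of range $\ell$, so $\psi$ and $\psi'$ are conditionally independent.
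The functions $f_1=\EE[\psi|\xi]$ and $f_1'=\EE[\psi'|\xi]$ are bounded by $1$, depend on the $z_x$ within $2\varrho$ of $S$ and $S'$ respectively, and satisfy
\[
  \|f_1-\mathsf Pf\|_{L^1(\mu)}+\|f_1'-\mathsf Pf'\|_{L^1(\mu)}+|\mu(ff')-\mu(f_1f_1')|\le C\e^{-\ell}.
\]

We start from the two survival indicators and repeat this step $J=\lceil\ell/\delta\rceil$ times.
This is allowed if $R>5\varrho J$.
Since $5\varrho J<\ell^{C_2}$ for a constant $C_2$, we now fix $\ell=\lfloor R^{1/C_2}\rfloor$.
By Eq.~(\ref{eq:gap}), $f_J$ is within $CJ\e^{-\ell}+(1+\delta)^{-J/2}$ of the constant $\mu(f)$ in $L^1(\mu)$, and similarly for $f'_J$.
Also $|\mu(ff')-\mu(f_Jf_J')|\le CJ\e^{-\ell}$.
This proves Eq.~(\ref{eq:goal}), and with it Theorem~\ref{thm:loc}.

\subsection*{Asymptotic survival rate}

We take $L$ large and $R=\sqrt L$, and write $\Delta_h\varphi(L)=\varphi(L+h)-\varphi(L)$.
The symbol $\varepsilon_L$ denotes a quantity that is $O(\e^{-L^\kappa})$, uniformly in $k\ge k_0$ and in steps $h\in[0,1]$.
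All the sets below meet $O(L^p)$ cells, so Theorem~\ref{thm:loc} applies to them.

\begin{lemma}\label{lem:poly}
If $\varphi$ is locally bounded and $\Delta_{h_0}\cdots\Delta_{h_p}\varphi(L)=\varepsilon_L$, then $\varphi$ is within $\varepsilon_L$ of a polynomial of degree at most $p$.
\end{lemma}

\begin{proof}
The function $\Delta_{h_1}\cdots\Delta_{h_p}\varphi(L)$ has summable increments, so it converges as $L\to\infty$, with error $\varepsilon_L$.
The limit is bounded and additive in each $h_i$, hence equal to $\lambda h_1\cdots h_p$ for some $\lambda$.
Subtract $\lambda L^p/p!$ from $\varphi$ and use induction on $p$.
\end{proof}

A first consequence does not involve empirical distributions.

\begin{corollary}\label{cor:stat}
Let $Z$ be a centered stationary Gaussian field on $\mathbb R^p$ whose covariance is H\"older continuous and decays exponentially.
Then $\Phi_k([0,L]^p)$ is within $\varepsilon_L$ of a polynomial in $L$ of degree at most $p$.
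\end{corollary}

\begin{proof}
Take unit cubes as cells, and let the $p$ sides of the box vary separately.
By stationarity, a second difference in one side amounts to adding slabs to two opposite faces, so it is $\varepsilon_L$ by Theorem~\ref{thm:loc}.
A difference in $L$ is a sum of shifted differences in the individual sides.
In a product of $p+1$ of these, some side occurs twice, and Lemma~\ref{lem:poly} applies.
\end{proof}

We return to the field of Sec.~II and put $\varphi(L)=\Phi(\{t\le L\})$.
Thus $\e^{-\varphi(L)}$ is the Gaussian counterpart of $\PP[K_N(\e^{-L})\le k]$.

\emph{Regime II.}
By Theorem~\ref{thm:loc},
\[
  \Delta_h\varphi(L)=\Phi\big(\{L<t\le L+h\}\,\big|\,\{L-2R\le t\le L\}\big)+\varepsilon_L .
\]
By (S2) and Lemma~\ref{lem:stab}(d), the right side changes by $\varepsilon_L$ when all depths increase by $h'$.
So $\Delta_{h'}\Delta_h\varphi=\varepsilon_L$, and $\varphi$ is affine up to $\varepsilon_L$.

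The slope $\theta(k)$ depends only on the limits $\lambda_j$.
Indeed, the proof of (S2) also shows that two sequences with the same limits have the same covariance near depth $L$, up to $O(\e^{-L/C})$.
The slope is also positive.
From $r_j(x,x)\ge-\min(2\e^{-t},B\e^{-|j|/B})$, the variance is at least $1-o(1)$ at large depths.
By (D), points taken at large, widely and regularly spaced depths have a covariance matrix larger than $I/2$.
Anderson's inequality then shows that $\varphi$ grows at least linearly.

\emph{Regime I.}
Let the lower and upper sides have separate maximal depths $L$ and $L'=L+O(1)$.
A mixed difference in $L$ and $L'$ is $\varepsilon_L$ by Theorem~\ref{thm:loc}.
A second difference in $L'$ is $\varepsilon_L$ by the argument just given.
To apply Lemma~\ref{lem:poly} with $p=d$, it remains to treat $d+1$ differences in $L$ alone.

In the coordinates $s$, the domain is a simplex, from which the far end of the upper side is removed.
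The simplex has $d+1$ facets, and we let each difference move a different one.
For $b_i\in\{0,h_i\}$, describe the simplex of size $L+b_0+\dots+b_d$ by the coordinates $\bar s_i=s_i-b_i$:
\[
  \bar s_i\ge-b_i\quad(1\le i\le d),\qquad \sum_i\bar s_i\le L+b_0 .
\]
Let $U_0$ be the part of the domain where $\sum\bar s_i<L/2$. It contains the upper side.
Cut the rest into pieces $U_1,U_2,\dots$ along the unit cubes in $\bar s$, taken in a fixed order.
The free energy is
\begin{equation}\label{eq:chain}
  \Phi(U_0)+\sum_{m\ge1}\Phi(U_m|U_0\cup\dots\cup U_{m-1}).
\end{equation}
The first term does not depend on $b_0$.
In the $m$-th term, Theorem~\ref{thm:loc} lets us keep only the points within $2R$ of the $m$-th cube.
For some $i$, we have $\bar s_i\ge L/(3d)$ throughout this neighborhood.
There the sets, described in $\bar s$, do not depend on $b_i$, and by (S1) the covariance depends on it only through $O(\e^{-R/C})$.
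By Lemma~\ref{lem:stab}(d), the term is independent of $b_i$ up to $\varepsilon_L$.
Each of the $O(L^d)$ terms therefore cancels, up to $\varepsilon_L$, in the alternating sum over the $b_i$.
Hence $\varphi$ is within $\varepsilon_L$ of a polynomial of degree at most $d$.

To find the leading coefficient, use Eq.~(\ref{eq:chain}) with all $b_i=0$, with the upper side alone as $U_0$, and with the cubes in lexicographic order.
By (S1), each cube further than $4R$ from the boundary contributes $\vartheta^{(R)}+\varepsilon_L$.
Here $\vartheta^{(R)}$ is the cost, for the sheet $Y$ of Eq.~(\ref{eq:OU}), of one cube given the earlier cubes within $2R$.
The $O(L^{d-1/2})$ remaining cells each contribute at most their own free energy.
The same count applies to $Y$ on $[0,L]^d$.
The coefficient of $L^d$ in $\varphi$ is therefore $\vartheta_d(k)/d!$, where
\begin{equation}\label{eq:vartheta}
  \vartheta_d(k)=-\lim_{L\to\infty}L^{-d}\ln\PP\Big[\sup_{[0,L]^d}|Y|\le k\Big].
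\end{equation}
The behavior of this function at both ends can be identified.

\paragraph*{$\boxed{k\to\infty}$}
Let $m(k)=(k^2/2)^d\,\e^{-k^2/2}/(k\sqrt{2\pi})$.
It is known \cite{Piterbarg} that $\PP[\sup_{[0,1]^d}Y>k]\sim m(k)$, and that $\PP[\sup_{[0,L]^d}Y\le k]\to\e^{-\lambda}$ when $L^dm(k)\to\lambda\in(0,\infty)$.
In this limit the two-sided probability tends to $\e^{-2\lambda}$.
The lower bound follows from Royen's inequality over unit cubes.
The upper bound holds because positively correlated Gaussian variables are associated \cite{Pitt}, so that $\{\sup Y\le k\}$ and $\{\inf Y\ge-k\}$ are negatively correlated.
As functions of $L\,m(k)^{1/d}$, the polynomials of Corollary~\ref{cor:stat} thus converge pointwise, and so do their coefficients:
\begin{equation}\label{eq:large}
  \vartheta_d(k)\sim2m(k)=\sqrt{\frac2\pi}\;\frac{k^{2d-1}}{2^d}\,\e^{-k^2/2}.
\end{equation}
In the same limit,
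\begin{equation}\label{eq:gumbel}
  \varphi(L)\to2\lambda/d!\,.
\end{equation}
Indeed, by (E) and Eq.~(\ref{eq:osc}) with $\varepsilon=k^{-4}$, a cell of variance at most $v\in[1,C]$ has free energy at most $k^C\e^{-k^2/(2v)}$.
At depth $t$ we may take $v=1+C\e^{-t/C}$.
The cells of depth less than $k$ then contribute $o(1)$ in total, and each other cell at most $k^CL^{-d}$.
Since $k=O(\sqrt{\ln L})$, the boundary cells in the count above are negligible.
So $d!\,\varphi(L)$ is within $o(1)$ of the free energy of $Y$ on $[0,L]^d$.

\paragraph*{$\boxed{k\to0}$}
Write $Y(s)=\mathcal W(x)/\sqrt{x_1\cdots x_d}$, with $x_i=\e^{-s_i}$ and $\mathcal W$ the Brownian sheet.
Let $\phi(k)=-\ln\PP[\sup_{[0,1]^d}|\mathcal W|\le k]$.
Royen's inequality over unit cubes gives $\vartheta_d(k)\le\phi(\e^{-d/2}k)$.
Conversely, take the cubes in decreasing lexicographic order.
On each one, $\mathcal W$ is a function of the noise outside the cube, plus an independent sheet that does not affect the earlier cubes.
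Anderson's inequality gives $\vartheta_d(k)\ge\phi\big((1-\e^{-1})^{-d/2}k\big)$.
In particular $\vartheta_d(k)>0$ for all $k$.
The estimate $\phi(k)\asymp k^{-2}[\ln(1/k)]^{2d-1}$ was established by Talagrand for $d=2$, and by Bilyk, Neumayer and Ullrich for all $d\ge2$ \cite{smallball}. Hence
\[
  \vartheta_d(k)\asymp k^{-2}\,[\ln(1/k)]^{2d-1}.
\]

\subsection*{Validity of the Gaussian solution for a finite sample}

The probabilities at stake are tiny, so the central limit theorem is not enough.
We show that for $a\le\frac13$, $Na\ge(\ln N)^C$ and $N$ large,
\begin{equation}\label{eq:transfer}
  \ln\PP[K_N(a)\le k]=-\varphi\big(\ln\tfrac1a\big)+O\big((Na)^{-\kappa}\big).
\end{equation}
Three known results are used.
\begin{itemize}
\item At most $N$ blocks of observations, at mutual distances at least $q$ in time, are independent up to an error $N\beta(q)$ in total variation \cite{Yu}.
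\item The empirical cdf of $\nu$ independent points with any common law on $\mathbb R^d$ is uniformly within $M/\sqrt\nu$ of their cdf, except with probability $C\e^{-M^2/C}$, where $C$ depends only on $d$ \cite{KW}.
\item A sum of independent centered vectors of $\mathbb R^m$, each of norm at most $\tau$, can be coupled with a Gaussian vector of the same covariance so that their distance exceeds $u$ with probability at most $Cm^{5/2}\exp[-u/(Cm^{5/2}\tau)]$ \cite{Zaitsev}.
\end{itemize}
Let $M$ be the integer part of a sufficiently small fixed power of $Na$.
The condition on $Na$ is chosen so that $M\ge(\ln N)^{2d}$.
The window then meets $n\le C\sqrt M$ cells.
We take $q=M^2$.
All the exceptional events below have total probability $O(\e^{-M})$.

\emph{Discretization.}
Use the classes of Sec.~II with $M^6$ slabs, and choose one point of the window in each class that meets it.
This gives a set $D_0$ of at most $m=M^{6d+1}$ points.
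The orthants of a class differ only inside a set $E$ of probability $\pi\le C\sigma_x^2M^{-6}$.
Split the sample into $q$ subsamples according to the time index modulo $q$. Each can be treated as an independent sample.
Apply Bernstein's inequality to its number of points in $E$, and the second result above to their positions.
Its centered counts in the sets $[0,x]\cap E$ are then all at most $C(M\sqrt{N\pi/q}+M^2)$.
Summing over subsamples and dividing by $\sigma_x\sqrt N$ gives $O(1/M)$.
If $K^0$ is the statistic restricted to $D_0$, we obtain
\[
  K^0\le K_N(a)\le(1+C/M)K^0+C/M .
\]

\emph{Gaussian coupling.}
Cut the sample into blocks of length $Q=(Mm)^6$ separated by gaps of length $q$.
The gaps form $q$ well-spaced subsamples of size at most $N/Q$.
By Bernstein's inequality they contribute $O(M^3/\sqrt Q+M^4/\sqrt{Na})$ to $K^0$.
The last incomplete block contributes $O(Q/\sqrt{Na})$.
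Both amounts are $O(1/M)$.
The full blocks can be treated as independent vectors of norm at most $Q\sqrt{2m/(Na)}$.
By the third result, their sum is within $1/M$ of a Gaussian vector.
By Eq.~(\ref{eq:mix}), the covariance of this vector is within $O(q/Q+Q/N)=O(q/Q)$ of that of $Z$.

Parts (c), (b) and (a) of Lemma~\ref{lem:stab} now give
\[
  \PP[K_N(a)\le k]=\e^{-\varphi+O(n/M)}+O(\e^{-M}).
\]
Since $\varphi\le Cn\le C\sqrt M$, this is Eq.~(\ref{eq:transfer}).

\section{Back to GoF testing and conclusion}

Combining Eq.~(\ref{eq:transfer}) with the expansions of $\varphi$, we arrive at the law of the test.

\begin{theorem}\label{thm:main}
Assume Eq.~(\ref{eq:mix}) and either Regime I or Regime II.
There are polynomials $\mathcal P_k$, $k>0$, with the following property.
For each $k_0>0$ there are $C,\kappa>0$ such that, for $N\ge C$ and $(\ln N)^C/N\le a\le1/C$, with $L=\ln(1/a)$,
\begin{equation}\label{eq:final}
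  \boxed{\ \PP[K_N(a)\le k]=\e^{-\mathcal P_k(L)}\Big[1+O\big(\e^{-L^\kappa}+(Na)^{-\kappa}\big)\Big]\ }
\end{equation}
uniformly in $k\ge k_0$.
\begin{itemize}
\item In Regime I, $\mathcal P_k$ has degree $d$. Its leading coefficient is $\vartheta_d(k)/d!$, given by Eq.~(\ref{eq:vartheta}), whatever the copula and the serial dependence.
\item In Regime II, $\mathcal P_k$ has degree one, so that $\e^{-\mathcal P_k(L)}=A(k)\,a^{\theta(k)}$ with $A(k)>0$. The exponent $\theta(k)>0$ depends only on the tail limits $\lambda_j$ of Eq.~(\ref{eq:T}).
\end{itemize}
\end{theorem}

For scalar time series in Regime II, the power law~(\ref{eq:CB}) therefore survives.
If extremes do not cluster, so that $\lambda_j=0$ for $j\ge1$, the exponent is exactly the $\theta_0(k)$ of Ref.~\cite{CB}, and the dependence affects only the prefactor.
Clusters can change the exponent.
Take $X_n=\max(\omega_n,\omega_{n+1})^2$ with independent uniform $\omega_n$.
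Its two tails become independent Ornstein-Uhlenbeck processes of variances $1$ and $2$, so that
\[
  \theta(k)=\tfrac12\big[\theta_0(k)+\theta_0(k/\sqrt2)\big].
\]

In Regime I there is no power law.
When $a$ is a power of $1/N$, the probability of passing the test at a fixed threshold decays faster than any power of $N$.
Equation~(\ref{eq:final}) is uniform in $k$, so it also covers the usual confidence levels.
By Eq.~(\ref{eq:gumbel}), a threshold $k^*$ of asymptotic level $95\%$ is the large solution of
\[
  \frac{L^d}{d!}\sqrt{\frac2\pi}\;\frac{(k^*)^{2d-1}}{2^d}\,\e^{-k^{*2}/2}=-\ln0.95 ,
\]
and the lower coefficients of $\mathcal P_k$ account for the finite-size corrections.
For independent observations, Rosenblatt's transformation \cite{Rosenblatt} maps any absolutely continuous null hypothesis to the uniform law on the cube.
After this transformation, one family of polynomials per dimension serves for all such hypotheses.

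In conclusion, the law of the weighted KS statistic is of the form~(\ref{eq:final}) for multivariate and for dependent samples in both regimes.
The underlying reason is Theorem~\ref{thm:loc}, which also gives the volume, surface and corner terms of the survival probability of stationary Gaussian fields (Corollary~\ref{cor:stat}).
Three questions are left open.
First, the coefficients of $\mathcal P_k$ are not known in closed form in general, although the values of $\varphi$ at $p+1$ consecutive integers near $L$ determine them up to $\varepsilon_L$.
Second, correlated Gaussian copulas, if left untransformed, belong to neither regime.
Third, our window omits the tail sets expected to hold fewer than $(\ln N)^C$ points.
In the smallest of them the counts are Poissonian, and for $d\ge2$ the untruncated statistic has a limit of a different kind \cite{Einmahl}.
We do not know whether a polynomial law holds for it at fixed threshold.

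\end{document}
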